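# A Gradient Is Worth at Most O(d²) Function Values: Distribution-Free Limits of Sobolev Training

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gradient data are known to accelerate regression for particular function classes under regular input distributions. We show that, away from the boundary of the domain, no such acceleration survives when the input distribution is arbitrary. For every smooth kernel on the $d$-dimensional torus, ordinary kernel ridge regression on $O(d^2n)$ noisy values is as accurate, in the worst case, as any method given $n$ noisy values with their exact gradients. The constant depends only on the signal-to-noise ratio. The factor $d^2$ is optimal, although a gradient has only $d$ entries. With noisy gradients, the comparison extends up to logarithms to interior subsets of convex domains. It also extends to every bounded class with uniformly Lipschitz gradients, without any linearity or convexity. Examples show that the conclusion fails for second derivatives and for derivatives at the boundary.

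**Keywords:** Sobolev training, gradient data, minimax rate, distribution-free learning, reproducing kernel Hilbert space.

## 1. INTRODUCTION

Sobolev training fits a model to both the values and the gradients of a target (Czarnecki et al., 2017). The gain can be large. Hall and Yatchew (2007) showed that derivative data reduce the effective dimension of nonparametric regression, and Dai and Chien (2017) obtained improved minimax rates in functional ANOVA models. Brogat-Motte et al. (2026) proved faster rates for kernel estimators under a joint capacity condition on values and derivatives. These results rely on assumptions that involve the input distribution. In the other direction, Fisher et al. (2025) found regimes in which gradients do not help a random feature model.

A parallel line of work studies Sobolev training in a general reproducing kernel Hilbert space (RKHS) with a general input distribution (Shi et al., 2010; Sheng et al., 2018). In that setting, ul Abdeen et al. (2023) asked whether gradient data always help and how far they change the learning rate. They obtained an upper bound of order $n^{-1/2+\epsilon}$, with a constant-factor gain derived from a Poincaré inequality. Upper bounds cannot settle the question. One has to compare the best methods with and without gradients on the same class.

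For a Hölder or Sobolev ball the comparison is easy. Such a class contains disjoint bumps, and inputs placed at their peaks make the gradient useless. A general class need not contain any localized function, and its gradient at one point may reveal its values elsewhere. Finite differences give no reduction either, because values are noisy and the learner does not choose the inputs. To our knowledge, no comparison valid for all kernels or all smooth classes was known.

We prove three results.

1. For every smooth kernel, in the absence of boundary effects, $n$ samples with exact gradients can be replaced by $O(d^2n)$ samples without them, at no cost in worst-case risk (Theorem 1).
2. Some kernels require the factor $d^2$ (Theorem 2).
3. For every bounded class with uniformly Lipschitz gradients, noisy gradients save at most a factor $d^2$ times logarithms, away from the boundary (Theorem 3). They therefore leave the exponent of the learning rate unchanged.

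Section 2 fixes the model. Section 3 states the theorems and the lemmas behind them. Section 4 gives examples that mark their limits, and Section 5 concludes. The proofs of the theorems are in the appendices.

## 2. PROBLEM SETTING AND PRELIMINARIES

Let $X$ be the torus $\mathbb R^d/\mathbb Z^d$ or a compact convex subset of $[0,1]^d$ with nonempty interior. Let $\mathcal F\subset C^1(X)$ be a nonempty class with $\kappa=\sup_{f\in\mathcal F}\|f\|_\infty<\infty$. The inputs $x_1,\dots,x_n$ are drawn independently from a probability measure $\rho$. For an unknown $f\in\mathcal F$ we observe

$$y_i=f(x_i)+\sigma\xi_i,\qquad \tilde y_i=\nabla f(x_i)+\tilde\sigma\tilde\xi_i,$$

where $\xi_i\in\mathbb R$ and $\tilde\xi_i\in\mathbb R^d$ are independent standard Gaussians. We take $\sigma>0$ and $\tilde\sigma\ge0$. Gradients are *exact* when $\tilde\sigma=0$.

In an RKHS $\mathcal H_K$, Sobolev training returns

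$$f_z=\arg\min_{g\in\mathcal H_K}\ \frac1n\sum_{i=1}^n\Big[(y_i-g(x_i))^2+\beta|\tilde y_i-\nabla g(x_i)|^2\Big]+\lambda\|g\|_{\mathcal H_K}^2. \tag{1}$$

The choice $\beta=0$ is classical kernel ridge regression.

Write $\|\cdot\|_\rho$ for the $L^2(\rho)$ norm. For a set $X_0\subset X$ specified below, define

$$R_0(n)=\inf_{\hat f}\ \sup_{\rho\text{ on }X_0}\ \sup_{f\in\mathcal F}E\|\hat f-f\|_\rho^2,\qquad 
R_1(n)=\sup_{\rho\text{ on }X}\ \inf_{\hat f}\ \sup_{f\in\mathcal F}E\|\hat f-f\|_\rho^2 .$$

In $R_0$ the estimator sees only the pairs $(x_i,y_i)$. In $R_1$ it also sees the gradients and knows $\rho$. Thus $R_1(n)$ is a lower bound on the worst-case risk of (1) under every tuning, and of any other method that uses gradients.

The *jet* of a function $u$ is $Ju(x)=(u(x),\nabla u(x))$. We measure jets in units of the noise:

$$\|(y,p)\|_*^2=y^2/\sigma^2+|p|^2/\tilde\sigma^2,\qquad\text{with }0/0=0.$$

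## 3. MAIN RESULTS

**Assumption 1.** *One of the following holds.*

*(A) $X$ is the torus, or every $f\in\mathcal F$ vanishes on $\partial X$. In this case $X_0=X$ and $\Gamma=1$.*

*(B) $X$ is convex, $\tilde\sigma>0$, and $X_0=\{x\in X:\operatorname{dist}(x,\partial X)\ge\delta\}$ is nonempty for a given $\delta>0$. In this case*

$$\Gamma=1+\Big(\frac{2\ell_0\sigma}{\delta\tilde\sigma}\Big)^2,\qquad \ell_0=\log\big(2+32n\kappa^2(\sigma^{-2}+\delta^{-2}\tilde\sigma^{-2})\big).$$

Case (A) allows exact gradients. Case (B) imposes no boundary condition and has $\Gamma=O(\log^2n)$. Theorems 1 and 3 each need one further assumption.

**Assumption 2.** *$\mathcal F$ is the unit ball of $\mathcal H_K$, and $x\mapsto K_x=K(x,\cdot)$ is a $C^1$ map from $X$ to $\mathcal H_K$.*

The differentiability holds for every $C^2$ Mercer kernel defined on a neighborhood of $X$ (Zhou, 2008).

**Assumption 3.** *$\tilde\sigma>0$, and for every $f\in\mathcal F$ the gradient $\nabla f$ is bounded by $L$ and is $L$-Lipschitz.*

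### 3.1 Learning rates with and without gradient data

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $n\max_{x\in X_0}K(x,x)\ge\sigma^2$. There is $\lambda>0$ such that, for every*

$$n'\ge10^5\,\Gamma\,\big(d^2+\kappa^2/\sigma^2\big)\,n,$$

*estimator (1) with $\beta=0$ and $n'$ samples satisfies*

$$\sup_{\rho\text{ on }X_0}\ \sup_{f\in\mathcal F}E\|f_z-f\|_\rho^2\le R_1(n).$$

*In particular, $R_0(n')\le R_1(n)$.*

**Proof.** See Appendix B.2. □

**Remark 1.** The theorem needs no capacity condition and no quantitative bound on the derivatives of $K$. The condition on $n$ excludes only sample sizes at which the zero predictor already has risk below $\sigma^2/n$.

Counting the entries of a gradient suggests that the right factor is $d$. The next theorem shows that it is $d^2$.

**Theorem 2.** *Let $d\ge6$, $n\ge d^4$, $\sigma=1$ and $\tilde\sigma=0$. There is a $C^\infty$ kernel on $X$, depending on $n$, that satisfies Assumptions 1(A) and 2 with $\frac12\le\kappa\le2$, and for which*

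$$R_1(n)\le\frac{11}{n},\qquad R_0(n')\ge\frac{d^2}{4096\,n'}\quad\text{for all }n'\ge n.$$

*The upper bound is achieved without knowledge of $\rho$, and the lower bound holds even when $\rho$ is known.*

**Proof.** See Appendix B.3. □

With any positive amount of gradient noise, the Hilbert space structure can be dropped.

**Theorem 3.** *Let Assumptions 1 and 3 hold, and put*

$$\ell=\log\big(2+dn\Gamma(\kappa+L)^2(\sigma^{-2}+\tilde\sigma^{-2})\big).$$

*There is an absolute constant $c_0$ such that, for all $n\ge1$,*

$$R_0(n')\le c_0\Big(R_1(n)+\frac{\sigma^2}{n}\Big)\qquad\text{whenever}\quad n'\ge c_0\,\Gamma\,(1+\kappa^2/\sigma^2)\,d^2\ell^2\,n .$$

**Proof.** See Appendix B.5. □

**Remark 2.** Theorem 3 applies, for example, to norm-bounded neural networks with smooth activations. The Lipschitz constant enters only through a logarithm. In case (A) the same is true of the gradient noise, so even $\tilde\sigma=n^{-100}$ buys only a polylogarithmic factor.

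**Corollary 1.** *Fix the class and the noise levels, and let $0<r\le1$. Under Assumptions 1(A) and 2,*

$$R_1(n)=O(n^{-r})\iff R_0(n)=O(n^{-r}).$$

*Under Assumption 1 and either Assumption 2 or 3, $R_1(n)=O(n^{-r})$ implies $R_0(n)=O(n^{-r}\log^{4r}n)$.*

**Proof.** The function $R_0$ is nonincreasing, and $R_1\le R_0$ in case (A). Apply Theorems 1 and 3, noting that $\Gamma$ and $\ell^2$ are $O(\log^2n)$. □

**Remark 3.** The hard distributions in the proofs are finitely supported. When $\tilde\sigma>0$, they can be replaced by smooth positive densities at the cost of constants, because the quantities in Lemma 4 are weakly continuous in $\rho$. An improved rate therefore requires a *quantitative* assumption on $\rho$. A Poincaré inequality, as invoked by ul Abdeen et al. (2023), is an assumption of this kind.

### 3.2 Proof framework

Both comparison theorems start from the fact that a gradient vanishes at an interior maximum. A weight keeps the maxima away from the boundary. Throughout, $\tau^2=\sigma^2/\Gamma$.

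**Lemma 1.** *Under Assumption 1 there is a smooth $w:X\to(0,1]$, equal to $1$ on $X_0$, such that for all $u\in C^1(X)$ and $x\in X$,*

$$\nabla(wu)(x)=0\ \Longrightarrow\ \|Ju(x)\|_*\le|u(x)|/\tau, \tag{2}$$

*and*

$$\sup_{f\in\mathcal F}w(x)|f(x)|<\frac{\tau}{2\sqrt n}\qquad\text{for }x\in\partial X. \tag{3}$$

**Proof.** In case (A) take $w=1$. In case (B), mollify a function of the distance to $X_0$ to get a smooth $\psi$ with values in $[0,1]$, equal to $0$ on $X_0$ and $1$ on $\partial X$, with $|\nabla\psi|\le2/\delta$. Put $w=e^{-\ell_0\psi}$.

If $\nabla(wu)=0$ at a point, then $|\nabla u|\le(2\ell_0/\delta)|u|$ there, which gives (2). Since $e^{\ell_0}\ge\max(1,\ell_0^2/2)$,

$$e^{2\ell_0}>32n\kappa^2\big(\sigma^{-2}+\tfrac12\ell_0^2\delta^{-2}\tilde\sigma^{-2}\big)\ge4n\kappa^2/\tau^2,$$

which gives (3). □

A single critical point yields only a lower bound of order $1/n$. We need many functions that share many critical points. For a kernel, put $\phi_x=w(x)K_x$ and define the squared Kolmogorov widths

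$$W_N=\inf_{\dim V\le N}\ \max_{x\in X}\operatorname{dist}(\phi_x,V)^2,$$

where $V$ ranges over subspaces of $\mathcal H_K$.

**Lemma 2.** *Let Assumptions 1 and 2 hold. Let $m\ge1$ and $N=32(d+1)^2m$, and suppose $W_N\ge\tau^2/n$. Then there are points $x_1,\dots,x_{2m}\in X$ and a linear map $T:\mathbb R^m\to\mathcal H_K$ such that every $f=Ta$ satisfies*

$$\nabla(wf)(x_i)=0\ \text{ for all }i,\qquad\sum_{i=1}^{2m}(wf)(x_i)^2=|a|^2,\qquad\|f\|_{\mathcal H_K}^2\le\frac{4|a|^2}{W_N}.$$

**Proof.** See Appendix B.1. □

The proof uses a fixed point to choose a design and a new inner product together. In that inner product, each design point has its value functional orthogonal to its own gradient functionals, and the jets at different points are nearly orthogonal. The construction is related to the equivalence theorem of Kiefer and Wolfowitz (1960) and to the positions of Lewis (1978) and Forster (2002). For function values alone, Neumayer and Ullrich (2026) relate kernel D-optimal designs to widths.

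For a general class we argue combinatorially. In case (A), two functions that are far apart have equal gradients at a point where their values differ most. A counting argument of Alon et al. (1997) turns these pairwise coincidences into a whole hypercube of functions that gradient data cannot separate.

**Lemma 3.** *Let Assumptions 1 and 3 hold. Let $m$ be a positive integer with $R_1(n)<\tau^2m/(1024n)$, and put $\epsilon^2=\tau^2m/n$. Then $\mathcal F$ contains an $\epsilon$-net $\mathcal P$ for the supremum norm on $X_0$ with $\log|\mathcal P|\le c_1md^2\ell^2$, where $c_1$ is an absolute constant.*

**Proof.** See Appendix B.4. □

## 4. EXAMPLES

The following examples show that the theorems cannot be extended to the boundary or to higher derivatives.

Let $d=2$, write $x=(s,t)$, and set all noise levels to $1$. For $j\ge1$, let $\varphi_j$ be a smooth bump with values in $[0,1]$ and maximum $1$, supported in $(\frac1{j+2},\frac1{j+1})$, with $k$-th derivative $O(j^{2k})$ for $k\le3$. Consider

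$$\mathcal F=\Big\{\sum_j a_j\,j^{-7}\varphi_j(s)\,q_j(t):\ \sum_ja_j^2\le1\Big\}.$$

For both choices of $q_j$ below, $\mathcal F$ satisfies Assumptions 2 and 3, and $|q_j|\le q_j(1)=1$.

Values alone give worst-case risk at least $\lfloor n^{1/16}\rfloor/(16n)$. To see this, take $m=\lfloor n^{1/16}\rfloor$ and let $\rho$ be uniform on one peak of each of the first $m$ bumps, at $t=1$. Assign the value $0$ or $\sqrt{m/n}$ to each peak. Then $\sum a_j^2\le m^{16}/n\le1$, and Lemma 4 applies with $\alpha=1/n$.

**1. Gradients at the boundary.** Take $X=[0,1]^2$ and $q_j(t)=e^{j(t-1)}$. On the $j$-th strip $f=\partial_tf/j$, so the gradient measures $f$ with noise variance $j^{-2}$.

Estimate each $a_j$ by one-dimensional ridge regression on these measurements, with the response set to zero off the strip and $\lambda=j^{-14}/n$. The strips are disjoint, so Lemma 5 bounds the total risk by

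$$\sum_j\frac{4j^{-14}+2j^{-2}}{n}\le\frac8n$$

for every $\rho$ on $X$. Hence $X_0$ cannot be replaced by $X$ in case (B).

**2. Second derivatives.** Take the torus and $q_j(t)=\cos2\pi jt$. The peaks are now critical points of every $f\in\mathcal F$, so the lower bound of order $n^{-15/16}$ holds even with exact gradients. However, $f=-\partial_t^2f/(2\pi j)^2$ on the $j$-th strip. The same estimator, applied to noisy second derivatives, has risk at most $8/n$.

## 5. CONCLUSION AND FUTURE WORK

Away from the boundary, gradient data do not improve the exponent of the distribution-free learning rate. This holds for every smooth kernel and, with noisy gradients, for every bounded class with uniformly Lipschitz gradients. For kernels without boundary effects, the largest possible saving in samples at a fixed signal-to-noise ratio is of order $d^2$. Polynomial gains must come from regularity of the input distribution, from the boundary, or from higher derivatives.

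We do not know whether the factor $d^2\ell^2$ in Theorem 3 is optimal. It is also open whether Theorem 1, with exact gradients, extends from Hilbert balls to all convex classes.

## Appendix A. SUPPLEMENTARY MATERIAL

This appendix records four known tools in the forms we use. Below, $H$ denotes Hamming distance.

**Lemma 4** (Assouad; see Tsybakov, 2009). *Let $f_s\in\mathcal F$ for $s\in\{0,1\}^m$. Suppose $\|f_s-f_t\|_\rho^2\ge\alpha H(s,t)$ for all $s,t$, and*

$$n\int\|J(f_s-f_t)\|_*^2\,d\rho\le1\qquad\text{whenever }H(s,t)=1.$$

*Then every estimator satisfies $\max_sE\|\hat f-f_s\|_\rho^2\ge\alpha m/16$. For estimators that see only values, the gradient term of $\|\cdot\|_*$ may be dropped.*

**Proof.** Neighboring hypotheses have Kullback–Leibler divergence at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. For uniform $s$, any guess of a given bit is therefore wrong with probability at least $1/4$. If $f_{\hat s}$ is the hypothesis nearest to $\hat f$, then $\|\hat f-f_s\|_\rho^2\ge\alpha H(\hat s,s)/4$. Take expectations. □

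**Lemma 5** (Mourtada and Rosasco, 2022, Theorem 1, in its Hilbert space form). *Suppose $K(x,x)\le\kappa^2$, $E[y|x]=f(x)$ with $\|f\|_{\mathcal H_K}\le1$, and $\operatorname{Var}(y|x)\le\sigma^2$. Let $\Sigma=\int K_x\otimes K_x\,d\rho$. If $\lambda n\ge\kappa^2$, then kernel ridge regression satisfies*

$$E\|f_z-f\|_\rho^2\le4\lambda+\frac{2\sigma^2}{n}\operatorname{tr}\big(\Sigma(\Sigma+\lambda)^{-1}\big).$$

A *partial concept* on a finite set $Z$ is a map $h:Z\to\{0,1,\star\}$ (Alon et al., 2021). Two partial concepts *conflict* at $z$ if one equals $0$ there and the other equals $1$. A family *shatters* $S\subset Z$ if it realizes every pattern in $\{0,1\}^S$. The next argument is that of Alon et al. (1997).

**Lemma 6.** *Let $Z\ne\emptyset$ and $m\ge1$. If the members of a family $\mathcal G$ conflict pairwise and $\mathcal G$ shatters no set of size $m+1$, then $\log_2|\mathcal G|\le2m\log_2^2(2|Z|)$.*

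**Proof.** We claim that $(2|Z|)^k$ pairwise conflicting concepts shatter at least $2^k$ sets. For $k=0$, the empty set is shattered.

For $k\ge1$, split the concepts into pairs. Some $z$ is a conflict for at least $(2|Z|)^{k-1}$ pairs. By induction, the subfamilies $\{h(z)=0\}$ and $\{h(z)=1\}$ each shatter at least $2^{k-1}$ sets, none of which contains $z$. If both shatter $S$, the whole family shatters both $S$ and $S\cup\{z\}$. This proves the claim.

At most $(2|Z|)^m$ subsets of $Z$ have size at most $m$. Hence the largest $k$ with $(2|Z|)^k\le|\mathcal G|$ is at most $m\log_2(2|Z|)$, and the bound follows from $|\mathcal G|<(2|Z|)^{k+1}$. □

**Lemma 7.** *Let $\mathcal P\subset\mathcal F$ be a finite $\epsilon$-net for the supremum norm on $X_0$. Then*

$$R_0(n)\le4\epsilon^2+16(\sigma^2+\kappa^2)\log|\mathcal P|/n.$$

**Proof.** Let $\hat g$ minimize $S_g=\sum_i[(y_i-g(x_i))^2-(y_i-f(x_i))^2]$ over $g\in\mathcal P$. This is least squares, and $ES_{\hat g}\le n\epsilon^2$.

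Put $t=1/(4\sigma^2+4\kappa^2)$ and $u=g-f$. Given $x_i$, the $i$-th summand $s_i$ of $S_g$ satisfies

$$Ee^{-ts_i}=e^{-(t-2t^2\sigma^2)u(x_i)^2}\le e^{-tu(x_i)^2/2}\le1-tu(x_i)^2/4 .$$

Thus $E\exp\big(t(n\|g-f\|_\rho^2/4-S_g)\big)\le1$. Summing over $g$ and applying Jensen's inequality gives $E[n\|\hat g-f\|_\rho^2/4-S_{\hat g}]\le t^{-1}\log|\mathcal P|$. □

## Appendix B. MISSING PROOFS

### B.1 Proof of Lemma 2

Write $W=W_N$ and $M=16(d+1)m$. Define $G_x:\mathbb R^{d+1}\to\mathcal H_K$ by

$$G_xu=u_0\phi_x+\sum_{k=1}^du_k\,\partial_k\phi_x,\qquad\text{so that}\quad G_x^*f=J(wf)(x).$$

Fix $\varepsilon>0$, which will tend to zero at the end.

*Step 1: a fixed point.* Let $\Theta$ be the compact set of pairs $(x,B)$, where $x\in X$ and $B$ is a symmetric matrix of order $d+1$ with $0\preceq B\preceq\varepsilon^{-1}I$. For a probability measure $\mu$ on $\Theta$, put

$$C_\mu=\Big(I+M\int G_xBG_x^*\,d\mu\Big)^{-1}.$$

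The integrand is norm continuous on $\Theta$. Hence $\mu\mapsto C_\mu$ is continuous from the weak topology to the operator norm.

Let $\mathcal A(\mu)$ be the set of pairs $(x,B)$ such that $x$ maximizes $\langle\phi_x,C_\mu\phi_x\rangle$ and $B=(G_x^*C_\mu G_x+\varepsilon)^{-1}$. These sets are nonempty, and $\mathcal A$ has closed graph. Each support point of a weak limit of measures is a limit of their support points. So the correspondence $\mu\mapsto\{\nu:\nu(\mathcal A(\mu))=1\}$ also has closed graph, and its values are nonempty and convex.

A correspondence with these properties on a compact convex subset of a locally convex space has a fixed point (Glicksberg, 1952). Let $\mu$ be one, let $\pi$ be its marginal on $X$, and put

$$C=C_\mu,\qquad D_x=(G_x^*CG_x+\varepsilon)^{1/2},\qquad U_x=C^{1/2}G_xD_x^{-1}.$$

Then $0\preceq C\preceq I$ and $U_x^*U_x\preceq I$. The fixed point equation gives

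$$M\int U_xU_x^*\,d\pi=I-C,\qquad\text{hence}\quad\operatorname{tr}(I-C)\le M(d+1). \tag{B.1}$$

*Step 2: each value is orthogonal to its own gradient.* Let $V$ be spanned by the eigenvectors of $I-C$ with eigenvalue above $1/2$. By (B.1), $\dim V\le2M(d+1)=N$. Since $C\succeq I/2$ on the invariant subspace $V^\perp$,

$$v:=\max_x\langle\phi_x,C\phi_x\rangle\ge\tfrac12\max_x\operatorname{dist}(\phi_x,V)^2\ge W/2 .$$

On $\partial X$, (3) gives $\|\phi_x\|^2<\tau^2/(4n)<v$. Every maximizer $x$ is therefore interior, and $\langle\phi_x,C\partial_k\phi_x\rangle=0$ for all $k$. With $e_0$ denoting the value coordinate of $\mathbb R^{d+1}$, this says

$$D_xe_0=\sqrt{v+\varepsilon}\,e_0\qquad\text{for }x\in\operatorname{supp}\pi. \tag{B.2}$$

*Step 3: different jets are nearly orthogonal.* For independent $x,x'\sim\pi$, (B.1) gives

$$E\|U_x^*U_{x'}\|_F^2=\frac{\operatorname{tr}\big((I-C)^2\big)}{M^2}\le\frac{d+1}{M}=\frac1{16m}.$$

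We can therefore choose $x_1,\dots,x_{2m}\in\operatorname{supp}\pi$ with $\sum_{i\ne j}\|U_{x_i}^*U_{x_j}\|_F^2\le m/4$.

Let $O$ be the symmetric block matrix with zero diagonal blocks and off-diagonal blocks $U_{x_i}^*U_{x_j}$. Since $\|O\|_F^2\le m/4$, at most $m$ of its eigenvalues lie below $-1/2$. Put $G=[G_{x_1},\dots,G_{x_{2m}}]$ and $D=\operatorname{diag}(D_{x_i})$. Then

$$S:=G^*CG+\varepsilon I=D(I+O)D,$$

and $S$ is positive definite.

*Step 4: interpolation.* Let $\mathcal V\subset(\mathbb R^{d+1})^{2m}$ consist of the vectors whose gradient coordinates all vanish. It has dimension $2m$. Hence there is an isometry $Y:\mathbb R^m\to\mathcal V$ whose range is orthogonal to all eigenvectors of $O$ with eigenvalue below $-1/2$.

For $a\in\mathbb R^m$, put $c=S^{-1}Ya$ and $Ta=CGc$. By (B.2),

$$\langle Gc,CGc\rangle+\varepsilon|c|^2=\langle Ya,S^{-1}Ya\rangle=\frac{\langle Ya,(I+O)^{-1}Ya\rangle}{v+\varepsilon}\le\frac{4|a|^2}{W}.$$

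Since $C^2\preceq C$ and $G^*Ta=Ya-\varepsilon c$, we obtain

$$\|Ta\|_{\mathcal H_K}^2\le4|a|^2/W,\qquad|G^*Ta-Ya|^2\le4\varepsilon|a|^2/W .$$

Let $\varepsilon\to0$ along a sequence on which the points $x_i$ and the isometries $Y$ converge, and the $m$ columns of $T$ converge weakly. Then $G$ converges in norm. In the limit $\|T\|^2\le4/W$ and $G^*T=Y$, an isometry into $\mathcal V$. These are the three assertions. □

### B.2 Proof of Theorem 1

Put $N_m=32(d+1)^2m$.

*Lower bound with gradients.* We first show that

$$W_{N_m}\ge2\tau^2m^2/n\quad\Longrightarrow\quad R_1(n)\ge\tau^2m/(16n). \tag{B.3}$$

Apply Lemma 2 and let $\rho=\frac1{2m}\sum_i\delta_{x_i}$. The range of $T$ has dimension $m$. By $w\le1$ and (2), every $f$ in this range satisfies

$$\|f\|_{\mathcal H_K}^2\le\frac{8m}{W_{N_m}}\|f\|_\rho^2,\qquad\int\|Jf\|_*^2\,d\rho\le\frac{\|f\|_\rho^2}{\tau^2}.$$

Choose an $L^2(\rho)$-orthonormal basis $u_1,\dots,u_m$ of the range, and set $f_s=\frac{\tau}{\sqrt n}\sum_j(s_j-\frac12)u_j$. Then $\|f_s\|_{\mathcal H_K}^2\le2\tau^2m^2/(nW_{N_m})\le1$. Lemma 4 with $\alpha=\tau^2/n$ gives (B.3).

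We also have $R_1(n)\ge\tau^2/(16n)$. To see this, let $x$ maximize $\|\phi_x\|$. The condition on $n$ gives $\|\phi_x\|\ge\tau/\sqrt n$, so $x$ is interior by (3). Put $u=K_x/\|K_x\|$. By Cauchy–Schwarz, $wu$ is maximal at $x$, so $\nabla(wu)(x)=0$. Moreover $u(x)\ge\tau/\sqrt n$. Now apply Lemma 4 to $\rho=\delta_x$ and the two functions $\pm\tau u/(2\sqrt n\,u(x))$.

Let $m$ be the least positive integer with $W_{N_m}<2\tau^2m^2/n$. It exists because $W_N\le\kappa^2$. The two bounds above give

$$R_1(n)\ge\frac{\tau^2\max(m-1,1)}{16n}\ge\frac{\tau^2m}{32n}=:r .$$

*Upper bound without gradients.* Take $\lambda=r/8$. By the choice of $m$, there is a subspace $V$ of dimension at most $N_m$ with $\operatorname{dist}(K_x,V)^2\le2\tau^2m^2/n$ on $X_0$.

Let $\rho$ be any distribution on $X_0$. The operator $\Sigma(\Sigma+\lambda)^{-1}$ is dominated by both $I$ and $\Sigma/\lambda$. Taking the trace on $V$ and on $V^\perp$ separately,

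$$\operatorname{tr}\big(\Sigma(\Sigma+\lambda)^{-1}\big)\le N_m+\frac{2\tau^2m^2}{n\lambda}=N_m+512m\le640\,d^2m .$$

The hypothesis gives $n'\ge256\Gamma n\kappa^2/\sigma^2$, so $\lambda n'\ge\kappa^2$. It also gives $n'\ge81920\,\Gamma d^2n$. By Lemma 5,

$$E\|f_z-f\|_\rho^2\le\frac r2+\frac{1280\,\sigma^2d^2m}{n'}\le r\le R_1(n).\qquad\square$$

### B.3 Proof of Theorem 2

A quadratic polynomial has order $d^2$ parameters and satisfies

$$f(x)-f(x')=\tfrac12\langle\nabla f(x)+\nabla f(x'),x-x'\rangle.$$

Exact gradients thus determine its values on any sample up to one unknown. We build a compactly supported class that has nearly the same property. The way critical points are confined below is inspired by the wrinkles of Eliashberg and Mishachev (1997).

*Step 1: construction.* Let $p=\lfloor d/2\rfloor-1\ge2$. By Erdős (1963), there is a finite tournament in which every set of at most $p-1$ vertices is beaten by a common vertex. No vertex beats itself. Attach a unit vector $b_c\in\mathbb R^p$ to each vertex $c$ so that any $p$ of these vectors are linearly independent.

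Each $z\in S^{p-1}$ is orthogonal to at most $p-1$ of the $b_c$. Hence the open sets

$$\Omega_c=\{z\in S^{p-1}:\ z\cdot b_{c'}\ne0\text{ for every }c'\text{ not beaten by }c\}$$

cover the sphere. Let $(\pi_c)$ be a smooth partition of unity with $\operatorname{supp}\pi_c\subset\Omega_c$.

Choose open arcs $I_c\subset\mathbb R/\mathbb Z$ with disjoint closures, and smooth functions $\chi_c$ supported in $I_c$ with integral $1$. Choose a smooth $b:\mathbb R/\mathbb Z\to\mathbb R^p$ with $|b|\le1$ and $b=b_c$ on $I_c$. The function

$$g(z,\theta)=\int_0^\theta\Big(1-\sum_c\pi_c(z)\chi_c(t)\Big)dt$$

is smooth and $1$-periodic in $\theta$. For a symmetric $p\times p$ matrix $A$ and a small $\eta>0$, define on $\mathcal M=S^{p-1}\times S^{p-1}\times\mathbb R/\mathbb Z$

$$F_A(z,\omega,\theta)=e^{\eta g(z,\theta)}\,z^\top Az+\eta^2\,\omega^\top Ab(\theta).$$

To transfer these functions to $X$, write $\mathbb R^d=\mathbb R^p\times\mathbb R^p\times\mathbb R^2\times\mathbb R^{d-2p-2}$. Embed $\mathcal M$ as the set where the first three blocks have norm $1$ and the last is $0$. Normalizing the first three blocks defines a map $\Pi$ from a neighborhood onto $\mathcal M$.

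Let $0\le\zeta\le1$ be a smooth cutoff, compactly supported in this neighborhood and equal to $1$ on $\mathcal M$, that depends on the first three blocks only through their norms. Put $f_A=\zeta\cdot(F_A\circ\Pi)$, and move its support into the interior of $X$ by a similarity.

Let $K(x,x')=\sum_kf_{A_k}(x)f_{A_k}(x')$, where $(A_k)$ is an orthonormal basis of the symmetric matrices. Its unit ball is $\{f_A:\|A\|_F\le1\}$, and $\frac12\le\kappa\le2$ for small $\eta$. Wherever $\zeta(x)>0$, the condition $\nabla f_A(x)=0$ implies $\nabla F_A(\Pi x)=0$.

*Step 2: gradients leave one unknown.* Given finitely many points $x_i$, let

$$\mathcal E=\{A:\nabla f_A(x_i)=0\text{ for all }i\}.$$

Where $\zeta(x_i)>0$, write $\Pi x_i=(z_i,\omega_i,\theta_i)$. Call such an index *active with label $c_i$* if $\theta_i\in I_{c_i}$ and $z_i\in\operatorname{supp}\pi_{c_i}$. Define a vector $v(A)$ by

$$v_i(A)=\zeta(x_i)e^{\eta g(z_i,\theta_i)}z_i^\top Az_i\quad\text{for active }i,\qquad v_i(A)=0\quad\text{otherwise}.$$

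We claim that, for small $\eta$ and with $B=1+\|b'\|_\infty$,

$$\dim v(\mathcal E)\le1,\qquad|f_A(x_i)-v_i(A)|\le B\eta\quad\text{for }A\in\mathcal E,\ \|A\|_F\le1. \tag{B.4}$$

The second assertion is immediate if $i$ is active or $\zeta(x_i)=0$. In the remaining case $\partial_\theta g=1$ at $\Pi x_i$. Then $\partial_\theta F_A=0$ gives $e^{\eta g}z_i^\top Az_i=-\eta\,\omega_i^\top Ab'(\theta_i)$, so $|f_A(x_i)|\le B\eta$.

For the first assertion, let $i$ be active. Consider the linear functionals $\lambda_i(A)=z_i^\top Az_i$ and $s_i(A)=\omega_i^\top Ab_{c_i}$ on $\mathcal E$. The vanishing of the spherical gradients in $z$ and in $\omega$ gives

$$Az_i=\lambda_i(A)\,\nu_i,\qquad Ab_{c_i}=s_i(A)\,\omega_i,\qquad\text{where }\nu_i=z_i-\tfrac\eta2\nabla_zg(z_i,\theta_i).$$

The supports of the $\pi_c$ are compact subsets of the $\Omega_c$. So for small $\eta$, uniformly in the points, $\nu_i\cdot b_{c'}\ne0$ whenever $c_i$ does not beat $c'$.

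Take two active indices, and name them $i,j$ so that $c_i$ does not beat $c_j$. Since $A$ is symmetric, for both $k=i$ and $k=j$ we have

$$\lambda_k(A)\,(\nu_k\cdot b_{c_j})=z_k^\top Ab_{c_j}=s_j(A)\,(\omega_j\cdot z_k),\qquad\nu_k\cdot b_{c_j}\ne0 .$$

Thus $\lambda_i$ and $\lambda_j$ are both multiples of $s_j$. Pairwise dependent functionals span at most one dimension, which proves (B.4).

*Step 3: learning with gradients.* Decrease $\eta$ so that $B^2\eta^2\le1/n$. Let the target be $f=f_A$ with $\|A\|_F\le1$, and put $k=\lfloor n/2\rfloor$.

Consider any $k+1$ of the samples. Their gradients determine the projection $A_0$ of $A$ onto $\mathcal E^\perp$. Let $P$ be the orthogonal projection onto $v(\mathcal E)$. Identifying functions with their vectors of sample values, set

$$\hat y=f_{A_0}+P(y-f_{A_0}),\qquad\text{so that}\quad\hat y-f_A=P\xi-(I-P)f_{A-A_0}.$$

Since $A-A_0\in\mathcal E$ has norm at most $1$, (B.4) gives $E|\hat y-f_A|^2\le1+(k+1)/n$. By exchangeability, each coordinate has mean squared error at most $3/n$.

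For each $t>k$, apply this to samples $1,\dots,k,t$, and keep the last coordinate $\hat y_t$. Following Cesa-Bianchi et al. (1996), run

$$h_{k+1}=0,\qquad h_{t+1}=h_t-\tfrac14\big(h_t(x_t)-\hat y_t\big)K_{x_t}.$$

Write $e_t=h_t(x_t)-f(x_t)$ and $r_t=\hat y_t-f(x_t)$. Since $K(x,x)\le4$, expanding the square gives

$$\|h_{t+1}-f\|_{\mathcal H_K}^2\le\|h_t-f\|_{\mathcal H_K}^2-\tfrac14(e_t^2-r_t^2).$$

Hence $\sum_te_t^2\le4+\sum_tr_t^2$. The function $h_t$ is independent of $x_t$, so $Ee_t^2=E\|h_t-f\|_\rho^2$. By convexity, the average of $h_{k+1},\dots,h_n$ has risk at most $4/(n-k)+3/n\le11/n$.

*Step 4: learning without gradients.* Let $m=p(p-1)/2$, so that $d^2/64\le m\le d^2$. For $a=(a_{kl})_{k<l}$, let $A(a)$ be the symmetric matrix with these off-diagonal entries and zero diagonal. Let $\rho$ be uniform on $m$ points of $\mathcal M$ whose $z$-coordinates are $(\mathbf e_k+\mathbf e_l)/\sqrt2$ for $k<l$. At these points $z^\top A(a)z=a_{kl}$. So for small $\eta$,

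$$\frac{|a|^2}{2m}\le\|f_{A(a)}\|_\rho^2\le\frac{2|a|^2}{m}.$$

Take $a=\sqrt{m/(2n')}\,s$ for $s\in\{0,1\}^m$. Then $\|A(a)\|_F^2\le m^2/n'\le1$. Lemma 4 with $\alpha=1/(4n')$ gives $R_0(n')\ge m/(64n')\ge d^2/(4096n')$. □

### B.4 Proof of Lemma 3

Put $h=\tau/(8\sigma\sqrt n)$. Since $\tau\le\sigma$ and $\epsilon\ge\tau/\sqrt n$,

$$h\le\frac1{8\sqrt n}\le\frac{\epsilon}{8\tau},\qquad\sigma h\le\frac\epsilon8. \tag{B.5}$$

*Step 1: discretization.* Let $\gamma=(\kappa+L)(\sigma^{-2}+\tilde\sigma^{-2})^{1/2}$. In the norm $\|\cdot\|_*$, each $Jf$ is bounded by $\gamma$ and is $\gamma$-Lipschitz. Put $q=2+2\sqrt d\,\gamma/h$.

Choose an $(h/\gamma)$-net $X'\subset X$ with at most $q^d$ points. Choose an $h$-net $\mathcal J$ of the $\|\cdot\|_*$-ball of radius $\gamma$ with at most $q^{d+1}$ points. For $f\in\mathcal F$ and $x\in X'$, fix $Q_f(x)\in\mathcal J$ within $h$ of $Jf(x)$.

For $z=(x,j_0,j_1)\in X'\times\mathcal J^2$, let $\Delta(z)$ be the absolute difference of the value coordinates of $j_0$ and $j_1$. Define

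$$Z=\{z:\ \Delta(z)\ge\epsilon/2,\ \ \|j_0-j_1\|_*\le3\Delta(z)/\tau\}.$$

Then $|Z|\le q^{3d+2}$, and $\log q$ is at most an absolute constant times $\ell$. Each $f\in\mathcal F$ defines a partial concept on $Z$. Its label at $(x,j_0,j_1)$ is $0$ if $Q_f(x)=j_0$, is $1$ if $Q_f(x)=j_1$, and is $\star$ otherwise.

*Step 2: separated functions conflict.* Suppose $f,g\in\mathcal F$ and $\sup_{X_0}|f-g|\ge\epsilon$. By (3), $w|f-g|$ attains its maximum at an interior point $x^*$. There $\nabla(w(f-g))=0$ and $\Delta^*:=|f(x^*)-g(x^*)|\ge\epsilon$. By (2), $\|J(f-g)(x^*)\|_*\le\Delta^*/\tau$.

Take $x\in X'$ within $h/\gamma$ of $x^*$, and let $z=(x,Q_f(x),Q_g(x))$. The difference $Q_f(x)-Q_g(x)$ is within $4h$ of $J(f-g)(x^*)$. By (B.5),

$$\Delta(z)\ge\Delta^*-4\sigma h\ge\frac{\Delta^*}2,\qquad\|Q_f(x)-Q_g(x)\|_*\le\frac{3\Delta^*}{2\tau}\le\frac{3\Delta(z)}\tau .$$

Thus $z\in Z$, and $f$ and $g$ conflict at $z$.

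*Step 3: no set of size $m+1$ is shattered.* Suppose $z_0,\dots,z_m$ are shattered. Let $x_i$ be the point of $z_i$, and put $\Delta_i=\Delta(z_i)$. For $s\in\{0,1\}^m$, choose $f_s\in\mathcal F$ with label $0$ at $z_0$ and label $s_i$ at $z_i$ for $i\ge1$. Put

$$\rho_i=\frac{\tau^2}{16n\Delta_i^2}\le\frac1{4m}\quad(1\le i\le m),\qquad\rho_0=1-\sum_{i\ge1}\rho_i,\qquad\rho=\sum_{i=0}^m\rho_i\delta_{x_i}.$$

If $s_i\ne t_i$, then $|f_s(x_i)-f_t(x_i)|\ge\Delta_i-2\sigma h\ge\Delta_i/2$. Hence

$$\|f_s-f_t\|_\rho^2\ge\frac{\tau^2}{64n}H(s,t).$$

If $s$ and $t$ differ only in coordinate $i$, the rounded jets of $f_s$ and $f_t$ agree at $x_j$ for all $j\ne i$. Minkowski's inequality and (B.5) give

$$\Big(\int\|J(f_s-f_t)\|_*^2\,d\rho\Big)^{1/2}\le\sqrt{\rho_i}\,\frac{3\Delta_i}\tau+2h\le\frac1{\sqrt n}.$$

Lemma 4 now yields $R_1(n)\ge\tau^2m/(1024n)$, contrary to the hypothesis.

*Step 4: counting.* Consider any subset of $\mathcal F$ whose members are at pairwise distance at least $\epsilon$ on $X_0$. If $Z$ is empty, Step 2 shows that it has at most one member. Otherwise, Steps 2 and 3 and Lemma 6 bound the logarithm of its size by $c_1md^2\ell^2$. A maximal such subset is the required net. □

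### B.5 Proof of Theorem 3

Let $m=\lfloor1024nR_1(n)/\tau^2\rfloor+1$. Then Lemma 3 applies, with

$$\epsilon^2=\tau^2m/n\le1024R_1(n)+\sigma^2/n .$$

Since $m=\Gamma n\epsilon^2/\sigma^2$, Lemma 7 gives

$$R_0(n')\le\epsilon^2\Big(4+16c_1\Gamma\big(1+\kappa^2/\sigma^2\big)d^2\ell^2\,\frac n{n'}\Big).$$

With $c_0=\max(16c_1,5120)$, the right side is at most $5\epsilon^2\le c_0\big(R_1(n)+\sigma^2/n\big)$. □
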